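# Optimal Confidence Intervals for Nonlinear Functionals of the Multinomial Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions based on categorical data usually depend on one functional of the unknown distribution, such as a mean, a variance, or the value of the best action. This paper studies how short, on average over the possible outcomes, a confidence set for such a functional can be when coverage is guaranteed at every parameter. For $n$ samples from $k$ categories, we give an explicit interval for any difference of Lipschitz convex functionals. When $k=o(\sqrt n)$, its average length agrees to first order with the minimum over all confidence sets, uniformly in the functional and without any smoothness assumption. The threshold is sharp: for $k\le n$, the minimum for the hardest convex functional has order $n^{-1/2}+k/n$. Without convexity it can have order $\sqrt{k/n}$. The results address a question of Malloy, Tripathy and Nowak, and show that projecting a minimum volume region does not give the shortest intervals, even for the mean.

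## 1 Introduction

This paper constructs exact confidence intervals for nonlinear functionals of a multinomial parameter, and proves that their average length is minimal up to an explicit error term.

Suppose $n$ i.i.d. samples are drawn from an unknown distribution $p$ in the simplex $\Delta_k$, and let $f:\Delta_k\to\mathbb R$. A data-dependent set $\mathcal C\subset\mathbb R$ is a confidence set for $f$ at level $1-\delta$ if

$$\mathbb P_p\big(f(p)\in\mathcal C\big)\ge 1-\delta\qquad\text{for every }p\in\Delta_k. \tag{1}$$

We seek $\mathrm{len}^\star(f)$, the least possible Lebesgue measure of $\mathcal C$ averaged over all empirical distributions.

For the binomial parameter, Sterne and Crow [1, 2] solved this problem by inverting acceptance sets with the fewest outcomes. Malloy, Tripathy and Nowak [3] proved that the corresponding *level-set* regions of [4] minimize average volume when the target is the whole vector $p$. They proposed the image of the region as an optimal confidence set for a linear functional, and left nonlinear functionals open. The obstacle is that each value of $f$ is shared by a continuum of parameters, and one acceptance set must serve them all. As Section 4.1 shows, the image is in fact too long when $k\ge3$, even for the mean.

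Other approaches are of two kinds. Asymptotic methods are short but do not satisfy (1), and they need special care where $f$ is not differentiable [5, 6]. Exact methods maximize a tail probability over the nuisance parameters [7], or search numerically for a least favorable distribution [8], and give no formula for the optimal length. The mean is the best understood case. Gaffke's interval [9, 10] was proved valid by Vlassis and Thomas [11] and asymptotically efficient by Ming et al. [12]. We know of no comparable result for general nonsmooth functionals, or when $k$ grows with $n$.

Our main result applies whenever $f$ is a difference of two convex functions that are 1-Lipschitz in total variation. Up to scaling, examples include:

- the best expected reward $\max_{v\in V}\langle v,p\rangle$ over an arbitrary set of actions $V\subset[0,1]^k$;
- the variance and the conditional value at risk of a rating;
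- the total variation distance to a convex model;
- the gap between the optimal risks of two classes of predictors.

Uniformly over this class,

$$\mathrm{len}^\star(f)=\frac{2z\,\sigma(f)}{\sqrt n}+O\!\left(\frac kn+\frac{k^{1/2}}{n^{3/4}}\right), \tag{2}$$

and an explicit interval attains (2). Here $z$ is the normal quantile of order $1-\delta/2$, and $\sigma(f)$ is the delta method standard deviation averaged over the simplex. So when $k=o(\sqrt n)$, exact coverage at every parameter, including every kink of $f$, costs nothing to first order. We also show that the term $k/n$ is unavoidable when $k\gg\sqrt n$.

The worst case over $p$ behaves very differently. For $n$ polynomial in $k$, the distance to the uniform distribution has minimax estimation error of order $\sqrt{k/(n\log n)}$ [13]. In Gaussian models, $n^{-1/2}+k/n$ is the minimax rate for *twice differentiable* functionals [14, 15]. On average, then, convexity does the work of a second derivative.

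The reason is that Jensen's inequality applies in both directions. The empirical distribution has conditional mean $p$, while $p$ has conditional mean equal to the Laplace estimator, and these two estimators are within $k/n$ of each other. Every Lipschitz convex function must therefore be nearly linear at the scale of the sampling noise, on average.

Several ingredients come from earlier work. Selecting a tangent on one sample and evaluating it on another is standard in stochastic programming [16]; we combine it with Gaffke's form of the Bayesian bootstrap [17]. The stabilizing effect of a random perturbation on a maximizer is familiar from online learning [18]. Our first lower bound combines Stein's method with integration by parts, as in [19, 20]. Our second combines soft covering [21] with Nemirovski's idea [14] of building a hard functional on exponentially many points.

## 2 Preliminaries

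Let $X_1,\dots,X_n$ be i.i.d. from $p\in\Delta_k$, where $k\ge2$. Write $\Delta_{k,n}$ for the set of possible empirical distributions and $e_1,\dots,e_k$ for the vertices of $\Delta_k$. Lipschitz constants refer to $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

Every affine function on $\Delta_k$ has the form $\langle v,\cdot\rangle$, and its Lipschitz constant is $\mathrm{osc}(v)=\max_iv_i-\min_iv_i$. We write $\mathrm{sd}_p(v)$ and $\mathrm{Cov}_p(v,w)$ for the standard deviation of $v_X$ and the covariance of $v_X,w_X$ when $X\sim p$. If $f$ is differentiable at $q$, then $\nabla f(q)$ is the vector for which $\langle\nabla f(q),\cdot\rangle$ is tangent to $f$ at $q$. In particular, $\langle\nabla f(q),q\rangle=f(q)$.

Fix $\delta\in(0,1)$, and put $\alpha=\delta/2$ and $z=\Phi^{-1}(1-\alpha)$. Here $\Phi$ is the standard normal distribution function, with density $\varphi$. The letter $C$ denotes a constant that depends only on $\delta$ and may change from line to line. The constants implied by $\asymp$ also depend only on $\delta$.

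**Definition 1.** *Average length.* Let $p\sim\mathrm{Dir}(a)$, where $a_i>0$ and $A:=\sum_ia_i\ge1$, and draw the sample from $p$. The average length of a jointly measurable set $\mathcal C$ is $\mathrm{len}(\mathcal C)=\mathbb E|\mathcal C|$, where $|\cdot|$ is Lebesgue measure. Let $\mathrm{len}^\star(f)$ be its infimum over all sets satisfying (1). These sets may be randomized and need not be intervals. For Lipschitz $f$, define

$$\sigma(f)=\mathbb E\,\mathrm{sd}_p\big(\nabla f(p)\big).$$

The uniform prior has $a=(1,\dots,1)$ and $A=k$. It makes the empirical distribution uniform on $\Delta_{k,n}$, which gives the criterion of [3].

**Definition 2.** *Convex functionals and their differences.* Let $\mathcal K_k$ be the set of convex 1-Lipschitz functions on $\Delta_k$, and let $\mathcal D_k=\{f_1-f_2:f_1,f_2\in\mathcal K_k\}$.

For $g\in\mathcal K_k$ and any $q$, there is a vector $v$ with $\mathrm{osc}(v)\le1$, $\langle v,\cdot\rangle\le g$ and $\langle v,q\rangle=g(q)$. In the interior any subgradient works, and on the boundary one takes a limit. We fix such a vector and call it $\nabla g(q)$. For $f=f_1-f_2\in\mathcal D_k$ we put $\nabla f=\nabla f_1-\nabla f_2$. Note that $\sigma(f)\le1$.

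Split the sample into a *pilot* $X_1,\dots,X_m$ and the remaining $r=n-m$ observations. Let $D=(D_0,\dots,D_r)\sim\mathrm{Dir}(1,\dots,1)$ be independent of everything else, and set

$$W^{(i)}=D_0e_i+\sum_{j=1}^rD_je_{X_{m+j}},\qquad i=1,\dots,k.$$

Write $Q_\alpha[Y]=\inf\{t:\mathbb P_D(Y\le t)\ge\alpha\}$ for a quantile over $D$ alone.

We use the following theorem of Vlassis and Thomas [11], also stated as Theorem 2.1 of [12]. If $Y_1,\dots,Y_r$ are independent and nonnegative with means at most 1, and $K=\mathbb P_D(\sum_{j=1}^rD_jY_j\le1)$, then $\mathbb P(K\le\alpha)\le\alpha$ for every $\alpha\in[0,1]$.

**Observation 1.** *Gaffke's bound.* For every $p$ and every fixed vector $v$,

$$\mathbb P_p\Big(Q_\alpha\big[\min_i\langle v,W^{(i)}\rangle\big]>\langle v,p\rangle\Big)\le\alpha.$$

To see this, take $Y_j=(v_{X_{m+j}}-\min v)/(\langle v,p\rangle-\min v)$. If the denominator vanishes, the event has probability zero. Applying the bound to $v$ and $-v$ gives *Gaffke's interval* for $\langle v,p\rangle$.

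**Definition 3.** *Tangent interval.* Let $f=f_1-f_2\in\mathcal D_k$. Let $N$ be the vector of pilot counts and $\bar p=(N+a)/(m+A)$. The tangent interval is $[L,U]$, where

$$L=Q_\alpha\Big[\min_i\big\{\langle\nabla f_1(\bar p),W^{(i)}\rangle-f_2(W^{(i)})\big\}\Big],$$

$$U=-Q_\alpha\Big[\min_i\big\{\langle\nabla f_2(\bar p),W^{(i)}\rangle-f_1(W^{(i)})\big\}\Big].$$

Since $\alpha<1/2$, any median of $f(W^{(1)})$ lies between $L$ and $U$, so $L\le U$. For affine $f$ no pilot is needed, and the construction reduces to Gaffke's interval.

**Observation 2.** The tangent interval satisfies (1).

Indeed, fix $p$, condition on the pilot, and put $h=\nabla f_1(\bar p)-\nabla f_2(p)$. Then $L\le Q_\alpha[\min_i\langle h,W^{(i)}\rangle]$ and $\langle h,p\rangle\le f(p)$. Observation 1 gives $\mathbb P_p(L>f(p))\le\alpha$. The argument for $U$ is symmetric.

The next proposition makes precise the sense in which convex functionals are nearly linear on average.

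**Proposition 1.** Let $g\in\mathcal K_k$ and $p\sim\mathrm{Dir}(a)$. Let $\bar p$ be computed from $m\ge1$ observations as above. Let $\widehat q$ be the empirical distribution of $r\ge1$ further observations, and given all of this let $W\sim\mathrm{Dir}(r\widehat q)$. Then

$$\mathbb E\big[g(p)-\langle\nabla g(\bar p),p\rangle\big]\le\frac A{m+A}, \tag{3}$$

$$\mathbb Eg(\widehat q)\le\mathbb Eg(W)\le\mathbb Eg(p)+\frac Ar, \tag{4}$$

$$\mathbb E\,\mathrm{sd}_p\big(\nabla g(p)-\nabla g(\bar p)\big)\le\frac{12A}{\sqrt m}. \tag{5}$$

*Proof.* Since $\mathbb E[p\mid N]=\bar p$, we have $\mathbb E\langle\nabla g(\bar p),p\rangle=\mathbb Eg(\bar p)$. Since $\mathbb E[N/m\mid p]=p$, we have $\mathbb Eg(p)\le\mathbb Eg(N/m)$. Finally, $\mathrm{TV}(N/m,\bar p)\le A/(m+A)$. This proves (3).

The first inequality in (4) is Jensen's. For the second, take independent $\beta\sim\mathrm{Beta}(A,r)$ and $V\sim\mathrm{Dir}(a)$, and put $W'=(1-\beta)W+\beta V$. Given $\widehat q$, the point $W'$ has the posterior law $\mathrm{Dir}(r\widehat q+a)$. Hence $W'$ has the same marginal law as $p$, and $\mathbb E\,\mathrm{TV}(W,W')\le\mathbb E\beta\le A/r$.

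For (5), take $r=m$ and set $w=\nabla g(p)-\nabla g(\bar p)$. The function $R=g-\langle\nabla g(\bar p),\cdot\rangle$ is nonnegative, and

$$R(\widehat q)\ge\langle w,\widehat q\rangle=R(p)+\langle w,\widehat q-p\rangle.$$

Let $Y=m\langle w,\widehat q-p\rangle$. Then $\mathbb EY_+\le m\,\mathbb ER(\widehat q)\le2A$ by (3) and (4).

Now condition on $(p,N)$ and write $s=\mathrm{sd}_p(w)$. The variable $Y$ is a sum of $m$ i.i.d. centered terms bounded by 2, so $\mathbb EY^2=ms^2$ and $\mathbb EY^4\le3m^2s^4+4ms^2$. If $ms^2\ge1$, Hölder's inequality gives

$$2\,\mathbb EY_+=\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge s\sqrt{m/7}.$$

In all cases, $s\sqrt m\le1+2\sqrt7\,\mathbb E[Y_+\mid p,N]$. Averaging gives $\sqrt m\,\mathbb Es\le1+4\sqrt7A\le12A$. ∎

## 3 Results

The main theorem compares the tangent interval with every other confidence set.

**Theorem 1.** Let $n\ge2$ and $f\in\mathcal D_k$. Let $[L,U]$ be the tangent interval with $m=\min\{\lceil A^{1/2}n^{3/4}\rceil,\lfloor n/2\rfloor\}$. Then

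$$\frac{2z\,\sigma(f)}{\sqrt n}-\frac{CA}{n}\ \le\ \mathrm{len}^\star(f)\ \le\ \mathrm{len}([L,U])\ \le\ \frac{2z\,\sigma(f)}{\sqrt n}+C\left(\frac An+\frac{A^{1/2}}{n^{3/4}}\right).$$

For the average over all empirical distributions, $A=k$.

*Proof.* The middle inequality is Observation 2. Steps 1 and 2 prove the upper bound, and Steps 3 to 5 prove the lower bound.

*Step 1: a quantile estimate.* Condition on $p$ and the sample, and let $\widehat q$ be the empirical distribution of the last $r$ observations. Represent $D$ by normalizing independent unit exponentials $E_0,\dots,E_r$. Put

$$S=\sum_{j=1}^rE_j,\qquad W=\frac1S\sum_{j=1}^rE_je_{X_{m+j}}.$$

Then $W\sim\mathrm{Dir}(r\widehat q)$ and $\mathrm{TV}(W,W^{(i)})\le D_0$.

Let $\mathrm{osc}(h)\le2$, and put $\xi_j=h_{X_{m+j}}-\langle h,\widehat q\rangle$ and $\widehat s=\mathrm{sd}_{\widehat q}(h)\le1$. Since $\sum_j\xi_j=0$,

$$\langle h,W-\widehat q\rangle=\frac1r\sum_{j=1}^r(E_j-1)\xi_j+\langle h,W-\widehat q\rangle\Big(1-\frac Sr\Big).$$

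The last term has mean absolute value at most $1/r$ by Cauchy–Schwarz.

The $L^1$ Berry–Esseen theorem [22] states that a sum of independent centered variables $\zeta_j$ is within Wasserstein distance $C\sum\mathbb E|\zeta_j|^3/\sum\mathbb E\zeta_j^2$ of the centered normal law with the same variance. Because $|\xi_j|\le2$, we can couple $D$ with a standard normal $Z$ so that

$$\mathbb E\big|\langle h,W-\widehat q\rangle-\widehat sZ/\sqrt r\big|\le C/r.$$

Let $\Gamma\ge0$ be a function of $D$, and let $0<\gamma\le\alpha/4$. The normal quantile of order $\alpha-2\gamma$ is at least $-z-C\gamma$. Apply Markov's inequality, with exceptional probability $\gamma$, to $\Gamma$ plus the absolute coupling error. This gives

$$Q_\alpha\big[\langle h,W\rangle-\Gamma\big]\ \ge\ \langle h,\widehat q\rangle-\frac{z\widehat s+C\gamma}{\sqrt r}-\frac{\mathbb E_D\Gamma+C/r}{\gamma}. \tag{6}$$

Taking $\Gamma=2D_0$ and $\gamma=\alpha r^{-1/4}/4$ shows that, for a fixed $h$ and at every $p$, Gaffke's interval has expected length at most

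$$2z\,\mathrm{sd}_p(h)/\sqrt r+Cr^{-3/4}. \tag{7}$$

*Step 2: length of the tangent interval.* Take

$$h=\nabla f_1(\bar p)-\nabla f_2(p),\qquad\Gamma=2D_0+f_2(W)-\langle\nabla f_2(p),W\rangle.$$

The function minimized in the definition of $L$ is 2-Lipschitz, so $L\ge Q_\alpha[\langle h,W\rangle-\Gamma]$. Given $p$ and the pilot, both $\widehat q$ and $W$ have mean $p$. Proposition 1 therefore gives

$$\mathbb E\langle h,\widehat q\rangle\ge\mathbb Ef(p)-\frac Am,\qquad\mathbb E\Gamma\le\frac{2+A}r,\qquad\mathbb E\widehat s\le\mathbb E\,\mathrm{sd}_p(h)\le\sigma(f)+\frac{12A}{\sqrt m}.$$

We have $r\ge n/2\ge m$ and $r^{-1/2}\le(1+m/n)\,n^{-1/2}$. So (6) yields

$$\mathbb E[f(p)-L]\le\frac{z\,\sigma(f)}{\sqrt n}+C\left(\frac m{n^{3/2}}+\frac Am+\frac\gamma{\sqrt n}+\frac A{\gamma n}\right).$$

Choose $\gamma=\alpha m/(4n)$ and substitute the value of $m$. The same bound holds for $\mathbb E[U-f(p)]$, and adding the two proves the upper bound.

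*Step 3: integration by parts.* Let $p\sim\mathrm{Dir}(B\bar p)$, where $B>0$ and $\bar p$ is an interior point. For any Lipschitz $G$ and any vector $y$,

$$B\,\mathbb E\big[\langle y,p-\bar p\rangle G(p)\big]=\mathbb E\,\mathrm{Cov}_p\big(y,\nabla G(p)\big). \tag{8}$$

To prove this, let $T_\lambda p$ be the distribution proportional to $p_ie^{\lambda y_i}$. In log-ratio coordinates $T_\lambda$ is a translation, and $p$ has density proportional to $\prod_ip_i^{B\bar p_i}$. Hence

$$\mathbb EG(T_\lambda p)=\mathbb E\Big[G(p)\,e^{-\lambda B\langle y,\bar p\rangle}\Big(\sum_ip_ie^{-\lambda y_i}\Big)^{-B}\Big].$$

Differentiating at $\lambda=0$ gives (8), by Rademacher's theorem and dominated convergence.

*Step 4: the posterior law of $f(p)$.* In this step and the next, $f$ may be any 2-Lipschitz function. Let $y$ be any vector with $\mathrm{osc}(y)\le2$ that is determined by the sample and independent randomization. Put $B=n+A$, and now let $\bar p$ be the posterior mean given all $n$ observations. Define

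$$s=\mathrm{sd}_{\bar p}(y),\qquad R=f(p)-\langle y,p\rangle,\qquad\eta=\mathrm{sd}_p\big(\nabla f(p)-y\big).$$

Write $\mathbb E'$ and $\mathbb P'$ for expectation and probability given the sample and all randomization. Under them, $p\sim\mathrm{Dir}(B\bar p)$.

Suppose first that $s>0$. Let $\tilde y_i=y_i-\langle y,\bar p\rangle$ and $V=\sum_ip_i\tilde y_i^2$. The posterior variance of any $\langle w,p\rangle$ is at most $\mathrm{sd}_{\bar p}(w)^2/B$. Also $|\tilde y_i|\le2$ and $\mathrm{sd}_p(y)^2=V-\langle\tilde y,p\rangle^2$. It follows that

$$\mathbb E'|V-s^2|\le\frac{2s}{\sqrt B},\qquad\mathbb E'\big|\mathrm{sd}_p(y)^2-s^2\big|\le\frac{3s}{\sqrt B},\qquad\mathbb E'\big|\mathrm{sd}_p(y)-s\big|\le\frac3{\sqrt B}. \tag{9}$$

Let $\tau$ be the total variation distance between $N(0,1)$ and the posterior law of

$$F=\frac{\sqrt B}s\big(f(p)-\langle y,\bar p\rangle\big)=\frac{\sqrt B}s\big(\langle y,p-\bar p\rangle+R\big).$$

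For continuous $u:\mathbb R\to[0,1]$, Stein's equation $\psi'(x)-x\psi(x)=u(x)-\mathbb Eu(Z)$ has a continuously differentiable solution with $|\psi|\le2$ and $|\psi'|\le2$ [22].

Introduce the cutoff $\chi=\min\{1,(3-V/s^2)_+\}$. By (9), $\mathbb E'(1-\chi)\le2/(s\sqrt B)$. Both $\chi$ and its gradient vanish where $V>3s^2$, so Cauchy–Schwarz gives

$$|\mathrm{Cov}_p(y,\nabla\chi)|\le6,\qquad\chi\,\big|s^2-\mathrm{Cov}_p(y,\nabla f)\big|\le\big|s^2-\mathrm{sd}_p(y)^2\big|+\sqrt3\,s\eta.$$

Applying (8) to $G=\chi\,\psi(F)$ gives

$$\mathbb E'\big[\chi\,(u(F)-\mathbb Eu(Z))\big]=\mathbb E'\Big[\chi\psi'(F)\Big(1-\frac{\mathrm{Cov}_p(y,\nabla f)}{s^2}\Big)\Big]-\frac{\mathbb E'[\psi(F)\,\mathrm{Cov}_p(y,\nabla\chi)]}{s\sqrt B}-\frac{\sqrt B}s\,\mathbb E'[\chi\psi(F)R].$$

Combining these bounds and taking the supremum over $u$, we obtain

$$s\tau\le\frac{20}{\sqrt B}+4\,\mathbb E'\eta+2\sqrt B\,\mathbb E'|R|. \tag{10}$$

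If $s=0$, set $\tau=0$. Then $y$ is constant, so (9) and (10) still hold. Now put

$$\mathcal E=B^{-1/2}+\mathbb E\eta+\sqrt B\,\mathbb E|R|.$$

Averaging (9) and (10) gives

$$\mathbb E[s\tau]\le20\,\mathcal E,\qquad\mathbb E\big|s-\mathrm{sd}_p(\nabla f(p))\big|\le3\,\mathcal E. \tag{11}$$

*Step 5: from coverage to length.* Among Borel sets $H\subset\mathbb R$, the integral $\int_H(1-\varphi(x)/\varphi(z))\,dx$ is smallest for $H=[-z,z]$. Thus

$$|H|\ge2z+\frac{\mathbb P(Z\in H)-(1-\delta)}{\varphi(z)}.$$

Let $\mathcal C$ satisfy (1), and apply this to $H=\sqrt B(\mathcal C-\langle y,\bar p\rangle)/s$. We get

$$\sqrt B\,|\mathcal C|\ge2zs+\frac s{\varphi(z)}\Big(\mathbb P'\big(f(p)\in\mathcal C\big)-(1-\delta)-\tau\Big),$$

which is also true when $s=0$. Because coverage holds at each $p$,

$$\mathbb E\Big[\mathrm{sd}_p(\nabla f(p))\big(\mathbf 1\{f(p)\in\mathcal C\}-(1-\delta)\big)\Big]\ge0.$$

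Take expectations in the length bound, and use (11) to replace $s$ by $\mathrm{sd}_p(\nabla f(p))$. This gives

$$\sqrt B\ \mathrm{len}^\star(f)\ge2z\,\sigma(f)-C\,\mathcal E. \tag{12}$$

Finally, let $f\in\mathcal D_k$ and choose $y=\nabla f(\bar p)$. Proposition 1 with $m=n$ gives $\mathbb E|R|\le2A/B$ and $\mathbb E\eta\le24A/\sqrt n$. So $\mathcal E\le27A/\sqrt n$. Since $n^{-1/2}-B^{-1/2}\le A/n$, the lower bound follows. ∎

Under the uniform prior, Theorem 1 shows that $\mathrm{len}([L,U])/\mathrm{len}^\star(f)\to1$ along any sequence with $k^2/n\to0$ and $\sigma(f)$ bounded away from zero. The functional may change with $n$, and may be a maximum over arbitrarily many actions.

The bounds involve the number of categories only through $A$. Taking $a=Ap_0$ therefore gives the same conclusion for a Dirichlet perturbation of any interior point $p_0$, on an alphabet of any size, provided $A=o(\sqrt n)$.

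### 3.1 Sharpness of the Threshold

We next show that neither the restriction on $k$ nor the convexity assumption can be dropped.

**Theorem 2.** Under the uniform prior, for all $n\ge1$ and $k\ge2$,

$$\sup_{f\in\mathcal K_k}\mathrm{len}^\star(f)\ \asymp\ \sup_{f\in\mathcal D_k}\mathrm{len}^\star(f)\ \asymp\ \min\Big\{1,\frac1{\sqrt n}+\frac kn\Big\}. \tag{13}$$

If $n\le2^k$, then

$$\sup_{f\ 1\text{-Lipschitz}}\mathrm{len}^\star(f)\ \asymp\ \min\Big\{1,\sqrt{k/n}\Big\}. \tag{14}$$

*Proof.* The range of $f$ is always a confidence set. Together with Theorem 1, this gives the upper bound in (13). The empirical distribution $\widehat p$ satisfies $\mathbb E_p\mathrm{TV}(\widehat p,p)\le\sqrt{k/n}$. So $f(\widehat p)\pm\delta^{-1}\sqrt{k/n}$ is a confidence interval, which gives the upper bound in (14).

For the lower bounds, assume first that $k\ge4$ and $n\le2^k$. Put $d=k-1$, $\nu=k/(n+k)$ and $\gamma=(1-\delta)/4$. Let $\varepsilon\in(0,\gamma)$ be a small constant, chosen below. The constants $C$ do not depend on $\varepsilon$.

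*Step 1: building blocks.* Let $\Psi(p)=k^{-1}\sum_ie^{-kp_i}$, which belongs to $\mathcal K_k$. For $q\in\Delta_k$ define

$$h_q(p)=\tfrac12p_1+\tfrac18\langle\nabla\Psi(q),p\rangle,\qquad\ell=\varepsilon\nu\qquad\text{for (13)},$$

$$h_q(p)=\tfrac12p_1-\tfrac18\mathrm{TV}(p,q),\qquad\ell=\varepsilon\sqrt\nu\qquad\text{for (14)}.$$

In both cases $h_q$ is 1-Lipschitz and $0\le h_q(q)\le5/8$. Let $e(q)=e_1$ if $q_1\le1/2$, and $e(q)=e_2$ otherwise. The map $x\mapsto h_q((1-x)q+xe(q))$ is affine on $[0,1]$, with slope at least $1/8$ in absolute value.

We claim that for independent uniform $q,q'$,

$$\beta:=\mathbb P\big(h_{q'}(q)>h_q(q)-2\ell\big)\le(C\varepsilon\nu)^{d/2}. \tag{15}$$

The first $d$ coordinates of $q'$ have density $d!$. In the second case, the event confines them to an $\ell_1$ ball of radius $32\ell$, so $\beta\le(64\ell)^d$.

In the first case, put $u_i=e^{-kq_i}$ and $u_i'=e^{-kq_i'}$. Then

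$$h_q(q)-h_{q'}(q)=\frac1{8k}\sum_i\Big(u_i-u_i'+u_i'\log\frac{u_i'}{u_i}\Big)\ge\frac1{16k}\sum_i(u_i-u_i')^2.$$

The event confines $(u_1',\dots,u_d')$ to a Euclidean ball of radius $\sqrt{32k\ell}$, whose volume is at most $(C\ell)^{d/2}$. The density of this vector is at most $d!\,k^{-d}e^k\le e^k$. This proves (15).

*Step 2: a bound on the maximized likelihood.* We claim that, summing over count vectors $N$,

$$\Sigma:=\sum_N\max_p\mathbb P_p(N)\le(C/\nu)^{d/2}. \tag{16}$$

Stirling's bounds give $\max_p\mathbb P_p(N)\le e\sqrt n\prod_i(1+N_i)^{-1/2}$. The largest count has $k$ possible positions and contributes a factor at most $\sqrt{k/n}$. The other $d$ counts determine it, and their sum is at most $n$. Therefore

$$\Sigma\le e\,k^{3/2}e^k\Big(\sum_{j\ge0}\frac{e^{-kj/n}}{\sqrt{1+j}}\Big)^d\le e^{k+1}k^{3/2}\big(1+\sqrt{\pi n/k}\big)^d,$$

which proves (16).

*Step 3: a random functional.* Let $x_0=\varepsilon/(n+k)$, so that $2x_0\le\ell$. Let $M=\lceil16\Sigma/(x_0\gamma^2)\rceil$. Since $n+k\le2^{k+1}$, bounds (15) and (16) give

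$$M\beta\le\varepsilon^{-1}(C\varepsilon)^{d/2}.$$

As $d\ge3$, we can fix $\varepsilon$, depending only on $\delta$, so that $M\beta\le\gamma$.

Draw $q^1,\dots,q^M$ uniformly from $\Delta_k$ and $b_1,\dots,b_M$ uniformly from $[0,\ell]$, all independently. Call this collection $\omega$, and set

$$f_\omega=\max_j\,(h_{q^j}-b_j).$$

This function is 1-Lipschitz, and in the first case it is convex.

Next draw $J$ uniformly from $\{1,\dots,M\}$ and $x$ uniformly from $[0,x_0]$. Put

$$p=(1-x)q^J+xe(q^J),\qquad T=h_{q^J}(p)-b_J\in[-1,1].$$

Suppose that $h_{q^j}(q^J)\le h_{q^J}(q^J)-2\ell$ for all $j\ne J$. Then for these $j$,

$$h_{q^j}(p)-b_j\le h_{q^J}(p)-2\ell+2x_0\le T,$$

so $f_\omega(p)=T$. Hence $\mathbb P(f_\omega(p)\ne T)\le M\beta\le\gamma$.

*Step 4: the sample does not locate $T$.* Let $N$ be the counts of $n$ draws from $q^J$. Given $\omega$, the pair $(N,T)$ has density $K_\omega=M^{-1}\sum_jK_j$, where $K_j$ is its density when $J=j$. The functions $K_j$ are i.i.d., and they are bounded by

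$$K^{\max}(N,t)=\frac8{x_0}\,\mathbf 1\{|t|\le1\}\max_p\mathbb P_p(N).$$

Let $\bar K=\mathbb EK_1$. Pointwise, $\mathrm{Var}(K_\omega)\le\bar KK^{\max}/M$. By Cauchy–Schwarz,

$$\mathbb E\|K_\omega-\bar K\|_1\le\big(\|K^{\max}\|_1/M\big)^{1/2}=\Big(\frac{16\Sigma}{x_0M}\Big)^{1/2}\le\gamma.$$

We can therefore fix $\omega$ with

$$\mathbb P\big(f_\omega(p)\ne T\mid\omega\big)+\|K_\omega-\bar K\|_1\le2\gamma.$$

Let $\mathcal C$ be any confidence set for $f_\omega$. By sufficiency, we may regard it as a randomized function of the counts. Sampling from $q^J$ instead of $p$ changes probabilities by at most $nx_0\le\gamma$. So under $\bar K$, the event $T\in\mathcal C$ has probability at least $1-\delta-3\gamma=\gamma$.

Under $\bar K$ the counts are uniform. The offset $b_J$ is independent of $(q^J,x,N)$, so $T$ has conditional density at most $1/\ell$ given $N$. The same event thus has probability at most $\mathrm{len}(\mathcal C)/\ell$. We conclude that

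$$\mathrm{len}^\star(f_\omega)\ge\gamma\ell. \tag{17}$$

*Step 5: the remaining ranges.* Let $f(p)=p_1+\dots+p_{\lfloor k/2\rfloor}$. Then $\sigma(f)\ge2\,\mathbb E[f(1-f)]\ge1/3$. Theorem 1 gives the lower bound in (13) when $k\le c_0\sqrt n$, for a sufficiently small $c_0$ depending on $\delta$.

When $k>c_0\sqrt n$, the conditions $k\ge4$ and $n\le2^k$ hold for all but finitely many pairs $(n,k)$, and (17) gives (13). Likewise, (17) gives (14) for all but finitely many pairs.

For the exceptional pairs take $f(p)=p_1$. Each $t\in[0,1]$ must belong to $\mathcal C$ with probability at least $1-\delta$ at some outcome. Hence $\mathrm{len}^\star(f)\ge(1-\delta)/|\Delta_{k,n}|$, which suffices. ∎

Since $\sigma(f)\le1$, Theorem 2 shows that if $n\to\infty$ and $k^2/n\to\infty$, some convex functionals require confidence sets longer than $2z\sigma(f)/\sqrt n$ by an unbounded factor. In that range the tangent interval, clipped to the range of $f$, still has the best order that can be guaranteed over the class.

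### 3.2 Confidence Sets for Lipschitz Functionals

By (14), no uniform version of Theorem 1 holds for all Lipschitz functionals. When $k$ and $f$ are fixed, however, convexity is not needed for the leading term.

**Theorem 3.** Fix $k$, the prior, and a Lipschitz functional $f$. Then $\sqrt n\,\mathrm{len}^\star(f)\to2z\,\sigma(f)$ as $n\to\infty$.

*Proof.* Rescale so that $f$ is 1-Lipschitz.

For the lower bound, use (12) with $y=\nabla f(p')$, where $p'$ is a fresh draw from the posterior. The points $p$ and $p'$ have the same marginal law, and $\mathbb E[\mathrm{TV}(p,p')^2\mid p']=O(1/n)$ uniformly in $p'$. We have $|R|\le2\,\mathrm{TV}(p,p')$. Moreover, $R=o(\mathrm{TV}(p,p'))$ as $p\to p'$ for almost every $p'$. Hence $\sqrt n\,\mathbb E|R|\to0$. Approximating $\nabla f$ in $L^1$ of the prior by continuous functions shows that $\mathbb E\eta\to0$. So $\mathcal E\to0$.

For the upper bound, fix $\gamma\in(0,\delta)$ and take a pilot of size $m=\lceil\gamma n\rceil$. Let $\mathcal B$ be the total variation ball of radius $\rho=\gamma^{-1}\sqrt{k/m}$ about its empirical distribution. This ball contains $p$ with probability at least $1-\gamma$. Choose $v$ with $\mathrm{osc}(v)\le1$ to minimize

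$$\theta=\max_{q\in\mathcal B}|f(q)-\langle v,q\rangle|.$$

Compute Gaffke's interval for $\langle v,p\rangle$ from the remaining observations, with error probability $\delta-\gamma$, and widen it by $\theta$ on each side. The result satisfies (1).

We always have $\theta\le\rho$. At an interior point of differentiability, $\theta/\rho\to0$ and $\mathrm{osc}(v-\nabla f(p))\to0$ in probability. By (7) and dominated convergence,

$$\limsup_n\sqrt n\,\mathrm{len}^\star(f)\le\frac{2\,\Phi^{-1}\big(1-(\delta-\gamma)/2\big)\,\sigma(f)}{\sqrt{1-\gamma}}.$$

Letting $\gamma\to0$ completes the proof. ∎

## 4 Discussion and Extensions

### 4.1 Relationship to Level-Set Regions

Let $\mathcal R(\widehat p)$ be the minimum volume region of [3, Proposition 2]. For each parameter, it accepts outcomes in decreasing order of probability until their mass reaches $1-\delta$. Let $\chi^2_{k-1}$ denote the chi-squared quantile of order $1-\delta$ with $k-1$ degrees of freedom.

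**Proposition 2.** For fixed $k$ and any Lipschitz $f$,

$$\liminf_n\sqrt n\ \mathrm{len}\big(f(\mathcal R)\big)\ge2\sqrt{\chi^2_{k-1}}\ \sigma(f).$$

*Proof.* Fix an interior point $p$ where $f$ is differentiable, and fix $0<x<\chi^2_{k-1}$. By Stirling's formula, the log-probability of an outcome $\widehat q$ under $q$ equals a term not depending on $\widehat q$, minus $\frac n2\sum_i(\widehat q_i-q_i)^2/q_i$, plus $o(1)$. This holds uniformly for $q$ near $p$ and for bounded values of the quadratic term.

Consider the ellipsoid of points $q$ with $n\sum_i(q_i-\widehat p_i)^2/p_i\le x$. By the expansion and the central limit theorem, the outcomes at least as likely as $\widehat p$ under $q$ have total mass less than $1-\delta$. This holds for all $q$ in the ellipsoid, with $\mathbb P_p$-probability tending to one. On that event the ellipsoid lies in $\mathcal R(\widehat p)$. Its image is an interval of length $(2\sqrt x\,\mathrm{sd}_p(\nabla f(p))+o_{\mathbb P}(1))/\sqrt n$. Apply Fatou's lemma and let $x\uparrow\chi^2_{k-1}$. ∎

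At 95% confidence and for nonconstant $f$, the image is asymptotically longer than the optimum by a factor of at least 1.24 for $k=3$ and 1.57 for $k=5$. The factor grows like $\sqrt k$.

In particular, Corollary 1 of [3] does not hold for $k\ge3$. By (7), Gaffke's interval is a nonrandomized function of $\widehat p$ with smaller average length for large $n$. The argument in [3] assigns to the image the measure of the region itself, whereas the induced measure of the image is that of its full preimage. The minimum volume theorem of [3] is unaffected.

### 4.2 Relationship to Credible Intervals

The Poincaré inequality for a Dirichlet law of total mass $B$ states that $\mathrm{Var}\,f(p)\le B^{-1}\mathbb E\,\mathrm{sd}_p(\nabla f(p))^2$ [23]. By Chebyshev's inequality, every 1-Lipschitz functional therefore has a credible interval of length at most $(\delta n)^{-1/2}$, whatever the value of $k$.

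The larger lengths in Theorem 2 are thus the cost of requiring coverage at every parameter. For $k\le n$, the hardest convex functional needs order $1+k/\sqrt n$ times this Bayesian length. In the range of (14), the hardest Lipschitz functional needs order $\sqrt k$ times it.

### 4.3 Computation

The tangent interval requires neither enumeration of $\Delta_{k,n}$ nor optimization over nuisance parameters. It uses one subgradient of each of $f_1$ and $f_2$, and each draw of $D$ costs $k$ evaluations of each function. When $f$ is convex and $f_2=0$, the endpoint $L$ is a Gaffke bound, which the algorithm of [24] computes quickly.

Simulating the quantiles does not compromise coverage. Take $J\ge1/\alpha$ independent draws of the variable defining $L$, and use the $j$-th smallest, where $j=\lfloor\alpha(J+1)\rfloor$. The argument for Observation 2 applies at every level. So the conditional probability that a draw is at most $f(p)$ is stochastically at least uniform. The $j$-th smallest draw therefore exceeds $f(p)$ with probability at most $j/(J+1)\le\alpha$.

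## 5 Summary

For differences of Lipschitz convex functionals, the tangent interval has guaranteed coverage at every sample size. Its average length is minimal to first order whenever $k=o(\sqrt n)$. Beyond that threshold, the hardest convex functional requires average length of order $\min\{1,k/n\}$, the square of what the hardest Lipschitz functional requires. For fixed $k$, the leading term of the optimal length is determined for every Lipschitz functional.

The optimality proved here is on average and up to the stated error terms, whose constants have not been optimized. The tangent interval depends on how the sample is split, and we do not know whether the term $k^{1/2}n^{-3/4}$ can be removed. Functionals that are not Lipschitz, such as the entropy and the median, are not covered.
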